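# Multi-Item Auctions with Trees of Monopolist Intermediaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing revenue guarantees for a seller behind a profit-maximizing intermediary concern single-parameter bidders, for whom Myerson's theory describes the intermediary's best response. We prove tight guarantees for combinatorial auctions, where no such description is available. Our bidders are independent and subadditive over independent items, their single-item values are $\alpha$-strongly regular, priors are known, and intermediaries are risk neutral. Against one intermediary, a single posted price for the whole supply earns an $\Omega(\alpha)$ fraction of the no-intermediary optimum under every best response. The best possible fraction is $(1-o(1))\alpha$ as $\alpha\to0$. We then consider a known tree of intermediaries of depth $d$, with top-down commitment and ties resolved in favor of the parent. The seller's worst-case share is $\Theta_d(\alpha^d/\log^{d-1}(e/\alpha))$ for fixed $d$, and $d^{-(1+o(1))d}$ for fixed $\alpha$. For fixed $\alpha$, a chain loses only a factor $e^{O(d)}$. Branching therefore makes the loss from intermediation superexponential, already for identical items and unit-demand bidders with monotone hazard rates.

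## 1 Introduction

A seller who reaches bidders through a platform does not get to choose the auction they face. The platform chooses it, and treats the seller's prices as costs. Liu, Rubinstein, Tas, Weinberg and Zhang [LRT+26] quantify the resulting loss for one item and one intermediary. With regular values, the seller may keep an arbitrarily small share of the revenue she could earn directly. With $\alpha$-strongly regular values, she keeps a $\Theta(c(\alpha))$ share in the worst case, where $c(\alpha)=\alpha^{1/(1-\alpha)}$ and $c(1)=1/e$.

Their analysis starts from a formula for the intermediary's best response, which is a shifted Myerson auction. However, the markets that motivate the problem, such as advertising exchanges, trade many goods through several layers of intermediaries. With several goods, an intermediary solves a multi-dimensional mechanism design problem. Such problems are computationally hard, and their optimal revenue is not even monotone in the values [DDT14, HR15]. With several layers, the solution to one such problem becomes the input to the next.

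In this work, we determine how much the seller can still guarantee. We do so without describing any intermediary's optimal mechanism.

### 1.1 Contributions

Throughout, bidders are independent and subadditive over independent items. Single-item values are $\alpha$-strongly regular for some $0<\alpha\le1$, and need not be identically distributed. The case $\alpha=1$ is the monotone hazard rate (MHR) condition. The benchmark $\mathsf{OptRev}$ is the optimal revenue of a randomized Bayesian mechanism without intermediaries. None of our bounds depends on the number of bidders, items or copies.

#### 1.1.1 Single-Intermediary Model

We show that one take-it-or-leave-it price for the entire supply earns $\Omega(\alpha)\cdot\mathsf{OptRev}$, whichever best response the intermediary picks (Theorem 4.2). As $\alpha\to0$, the guarantee is $(1-o(1))\alpha$. This is optimal, including the leading constant, even for one item and one bidder.

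The argument also applies to the single-item game in which the intermediary moves first. There it gives the intermediary an $\Omega(\alpha)$ share for non-identical bidders (Corollary 4.3), whereas the guarantee in [LRT+26] requires identical MHR bidders.

#### 1.1.2 Tree Model

Our main result allows any known tree of intermediaries. Each intermediary commits to a mechanism after its parent does, and selects the equilibrium played by its children. Let $\mathsf{Share}_d(\alpha)$ be the worst-case ratio of the seller's optimal revenue to $\mathsf{OptRev}$ when at most $d$ intermediaries separate her from any bidder. We prove (Corollary 5.6) that

$$
\mathsf{Share}_d(\alpha)=\Theta_d\!\left(\frac{\alpha^d}{\log^{d-1}(e/\alpha)}\right)\ \text{ for fixed } d,
\qquad
\mathsf{Share}_d(\alpha)=d^{-(1+o(1))d}\ \text{ for fixed }\alpha .
$$

Thus the seller keeps a constant share at every constant depth. Repeating the one-intermediary loss would suggest a share of $c(\alpha)^d$, and this prediction fails in both regimes. For fixed $\alpha$, chains do lose only an exponential factor (Theorem 5.4). The larger loss in trees arises when an intermediary pools customers whom its parent would like to price separately.

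#### 1.1.3 Techniques

An intermediary's optimal receipts are a concave function of the probability $q$ with which it places an order. Its parent can charge the slope of this function. The parent therefore does well unless most of the receipts can be collected with a very small $q$.

Our *thin-market theorem* rules this out (Theorem 3.2). If every bidder is served with small probability $q$, and only a $q$ fraction of each item is sold in expectation, then revenue is $O(q^{\alpha/8})\cdot\mathsf{OptRev}$. The theorem compares revenue directly with revenue. Bounding revenue by welfare would lose a logarithmic factor.

### 1.2 Related Work

Apart from [LRT+26], the closest paper is by Aggarwal, Bhawalkar, Guruganesh and Perlroth [ABGP22]. They study one layer of intermediaries and i.i.d. single-parameter bidders. For identical items and profit-maximizing intermediaries, they obtain an $\Omega(c(\alpha)^2)$ fraction of welfare. Their result for non-identical items assumes separable values and surplus-maximizing intermediaries. Their mechanisms have the advantage of not depending on who represents whom. Ours use that information, and cover multi-dimensional, non-identical bidders at every depth.

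Double marginalization goes back to Spengler [Spe50]. Equilibria with intermediaries are studied for a single item in [FMM+10], and for a single item in multi-tier networks in [BCG21]. Hinnosaar [Hin19] studies price setting on a network. Bai et al. [BFL+25] bound the loss of a principal who delegates one task to a single-parameter mechanism designer.

We use several known ideas:

- Integrating a follower's demand curve is standard in the analysis of single prices [BBM08, BHK08].
- Prices that preserve a distribution of surrogate reports come from black-box reductions [HKM11, BH11]. We apply them to agents who are themselves mechanism designers.
- The thin-market proof is a core–tail decomposition in the tradition of [LY13, BILW14, RW15, CZ17].
- Lemma B.1 adapts the bidding argument of [FFGL13, CC23], with integer bids as in [FF26].

### 1.3 Discussion

Our results concern the existence of good mechanisms, and we make no computational claims. Intermediaries maximize expected profit and may lose money on particular bid profiles. Bidders' participation constraints are interim. As in [LRT+26], an intermediary that forwards nothing pays nothing, so its profit cannot be taken by a fee charged in advance.

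The single-intermediary guarantee is independent of equilibrium selection. We do not prove this for trees. Trees unknown to the seller also remain open.

### 1.4 Outline

Section 2 defines the game, and Section 3 states the thin-market theorem. Sections 4 and 5 treat one intermediary and trees. Preliminaries and the longer proofs are in the appendices.

## 2 Model

The seller has $m$ items, with $b_j\ge1$ identical copies of item $j$. A *bundle* is a multiset of items. Bidder $i\in[n]$ has a private type $t_i=(t_{i1},\dots,t_{im})$. Her value for a bundle is $v_i(t_i,S)$, where $S$ is the set of items it contains. We often write $v_i(S)$. Utilities are quasilinear, payments are nonnegative, and priors are public.

**Assumption 2.1.** All coordinates $t_{ij}$ are independent. Each $v_i(t_i,\cdot)$ is monotone and subadditive with $v_i(\emptyset)=0$, and $v_i(t_i,S)$ depends only on $(t_{ij})_{j\in S}$. Each $V_{ij}=v_i(t_i,\{j\})$ is $\alpha$-strongly regular (see Appendix A).

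This is the valuation class of [RW15, CZ17], together with the distributional assumption of [LRT+26]. It includes additive and unit-demand bidders. For $m=1$, it describes unit-demand bidders for identical items.

Let $\mathsf{OptRev}$ be the supremum revenue of Bayesian incentive compatible (BIC), interim individually rational (IR) mechanisms. We assume that it is positive. Let $\mathsf{Wel}$ be the expected optimal welfare.

An *offer* to bidder $i$ is a truthful, IR single-bidder mechanism. It specifies a random set $X_i$ and an expected payment $p_i$ for each type. The interim rules of any BIC, IR mechanism are offers. The letters $C$ and $C_0$ denote absolute constants.

### 2.1 The Seller-Intermediary Game on a Tree

The seller is the root of a publicly known tree, the bidders are its leaves, and the remaining nodes are intermediaries. The *depth* is the largest number of intermediaries on a root-to-leaf path.

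A mechanism of node $u$ gives each child a finite message set. This set contains a null message $\bot$, which receives nothing and costs nothing. Given the children's messages, $u$ sends a message to its parent and receives a bundle. It then distributes any part of the bundle among its children and charges them. All of these steps may be randomized. The seller has no parent and holds the whole supply.

Mechanisms are announced from the top down, and each is observed by the subtree of the node that announces it. Messages then travel up the tree.

Disjoint subtrees act independently. Hence all that matters to a non-root node $u$ is its *menu*, which lists a lottery over bundles and an expected price $P_o$ for each non-null message, or *option*, $o$. All that matters to the rest of the tree is the *order distribution* $\mu=(\mu_o)$ of $u$. Here $\sum_o\mu_o\le1$, and the remaining probability is on $\bot$. We define equilibrium by induction from the leaves.

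**Definition 2.2.** Fix the lotteries in the menu of $u$.

- If $u$ is a bidder, $G_u(\mu)$ is her largest expected value over randomized rules for choosing a message that have order distribution $\mu$.
- If $u$ is an intermediary, a *pure plan* consists of a mechanism and an order distribution for each child. Each child's distribution must be a best response to the menu induced by the mechanism and the other children. A *plan* is a finite mixture of pure plans, whose outcome is announced to the subtree. $G_u(\mu)$ is the supremum of the expected receipts of $u$ over plans with order distribution $\mu$.

A *best response* of $u$ is a maximizer of $G_u(\mu)-P\cdot\mu$. The seller's revenue $\mathsf{SelRev}$ is the supremum of her receipts over her pure plans.

For a bidder, the maximum defining $G_u$ is attained by weak-\* compactness, and best responding is ordinary utility maximization. If an intermediary's supremum is not attained, it can realize $\mu$ exactly with a plan arbitrarily close to optimal. Which such plan it uses has no effect outside its subtree.

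We write $\mathsf{Share}_d(\alpha)$ for the infimum of $\mathsf{SelRev}/\mathsf{OptRev}$ over all markets satisfying Assumption 2.1 and all trees of depth at most $d$.

**Lemma 2.3.** *Each $G_u$ is finite, nonnegative, concave and nondecreasing. If $u$ is an intermediary and $\varepsilon>0$, there are offers to the bidders below $u$, with total revenue at least $G_u(\mu)-\varepsilon$, such that:*

- *each $\Pr[X_i\neq\emptyset]$ is at most the probability that $u$ receives a nonempty bundle under $\mu$;*
- *each $\sum_i\Pr[j\in X_i]$ is at most the expected number of copies of $j$ that $u$ receives under $\mu$.*

*Proof.* Mixing plans or choice rules proves concavity. Replacing $\bot$ by an option, and discarding the bundle if necessary, proves monotonicity. Nonnegativity is clear.

For the offers, take a nearly optimal plan and consider one of its pure plans. The choice that a bidder child makes from her menu is already an offer. An intermediary child $u'$ pays at most $G_{u'}(\mu_{u'})$, because it could always send $\bot$, so we can apply induction to it. The children together receive no more than $u$ does, and a mixture of offers is an offer. This proves the second claim. Finiteness follows because offers earn at most $\sum_{i,j}\mathbf E V_{ij}<\infty$. ∎

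## 3 Thin Markets

**Definition 3.1.** Random sets $X_1,\dots,X_n\subseteq[m]$, where $X_i$ may be correlated with $t_i$, are *$q$-thin* if
$$\Pr[X_i\ne\emptyset]\le q\ \text{ for all } i,\qquad \sum_i\Pr[j\in X_i]\le qb_j\ \text{ for all } j.$$
$\mathsf{Thin}(q)$ is the supremum total revenue of offers whose sets are $q$-thin.

The following theorem is proved in Appendix B.

**Theorem 3.2.** *There is an absolute constant $C_0\ge1$ such that the following hold under Assumption 2.1.*

1. *For $0<q\le e^{-1/\alpha}$, we have $\mathsf{Thin}(q)\le C_0\,q^{\alpha/8}\,\mathsf{OptRev}$.*
2. *For fixed $\theta>0$ and $\alpha\to0$, we have $\mathsf{Thin}(e^{-\theta/\alpha})\le(e^{-\theta}+o(1))\,\mathsf{OptRev}$, uniformly over markets.*

## 4 Single-Intermediary Model

In this section, one intermediary controls all bidders, and the seller posts a price $p$ for the whole supply. We need neither finite message sets nor favorable tie-breaking.

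The intermediary chooses from a class $\mathcal C$ of BIC, IR mechanisms. The class does not depend on $p$, and it contains the mechanism that allocates nothing. The main case is the class of all BIC, IR mechanisms. Let $q(M)$ be the probability that $M$ allocates anything. The seller then earns $p\,q(M)$, and the intermediary's optimal profit is
$$\Pi(p)=\sup_{M\in\mathcal C}\ \big(\mathsf{Rev}(M)-p\,q(M)\big).$$

### 4.1 Best Response for the Intermediary

The function $\Pi$ is convex, nonincreasing and 1-Lipschitz. Let $Q(p)=-\Pi'(p)$ wherever the derivative exists, and let $R_S=\sup_p pQ(p)$. By convexity, $R_S\le\Pi(0)$.

**Lemma 4.1.** *Suppose that $Q(p)$ exists at $p>0$. Along any sequence of mechanisms whose profits tend to $\Pi(p)$, we have $q(M)\to Q(p)$. Moreover, for every $q\in(0,1)$,*
$$R_S\ \ge\ \frac{\Pi(0)-\mathsf{Thin}(q)}{1+\ln(1/q)}.$$

*Proof.* If $M$ is $\varepsilon$-optimal at $p$, then $\Pi(p\pm\delta)\ge\Pi(p)-\varepsilon\mp\delta\,q(M)$. Letting $\varepsilon\to0$ and then $\delta\to0$ proves the first claim.

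If $p>R_S/q$, then $Q(p)<q$. Nearly optimal mechanisms at such a price are $q$-thin, so $\Pi(p)\le\mathsf{Thin}(q)$. By continuity, $\Pi(R_S/q)\le\mathsf{Thin}(q)$. Therefore
$$\Pi(0)-\mathsf{Thin}(q)\le\int_0^{R_S/q}\min\{1,R_S/p\}\,dp=R_S\big(1+\ln(1/q)\big).\qquad∎$$

### 4.2 Revenue Guarantees

**Theorem 4.2.** *Suppose that Assumption 2.1 holds and that $\sup_{M\in\mathcal C}\mathsf{Rev}(M)\ge\kappa\cdot\mathsf{OptRev}$, where $0<\kappa\le1$. There are a price $p$ and an $\varepsilon>0$ such that every $\varepsilon$-optimal response pays the seller at least*
$$\frac{\alpha\kappa}{C\ln(e/\kappa)}\cdot\mathsf{OptRev}.$$
*For $\kappa=1$, the factor can be taken to be $(1-o(1))\alpha$ as $\alpha\to0$.*

*Proof.* Apply Lemma 4.1 with $q=(\kappa/2C_0)^{8/\alpha}$. By Theorem 3.2, $\mathsf{Thin}(q)\le\kappa\,\mathsf{OptRev}/2$, which gives the first bound.

For $\kappa=1$, take $q=e^{-\theta/\alpha}$ instead. This gives
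$$R_S/\mathsf{OptRev}\ge\alpha\,\frac{1-e^{-\theta}-o(1)}{\theta+\alpha}.$$
Let $\alpha\to0$ and then $\theta\to0$. In both cases, choose $p$ so that $pQ(p)$ is close to $R_S$. ∎

No seller mechanism guarantees more than a $c(\alpha)\le\alpha$ share, even for one item and one bidder (see [LRT+26], or Theorem 5.5 with $d=1$). The leading constant is therefore optimal.

**Corollary 4.3.** *Consider the single-item intermediary-first game of [LRT+26], with independent $\alpha$-strongly regular bidders. Some posted access fee earns the intermediary $\Omega(\alpha)\cdot\mathsf{OptRev}$ against every best response of the seller.*

*Proof.* In that game, the seller answers a fee $p$ with a posted price. She chooses the total price $r$ to maximize $(r-p)\Pr[\max_iV_{i1}\ge r]$. This is the problem above with the two roles exchanged, where $\mathcal C$ consists of the anonymous posted prices. For independent regular bidders, the best anonymous price earns at least $\mathsf{OptRev}/2.62$ [JLQ+19]. Apply Theorem 4.2 with $\kappa=1/2.62$. ∎

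## 5 Tree Model

We now return to the game of Section 2.1. Proofs omitted from this section are in Appendix C.

### 5.1 Best Responses for the Intermediaries

With several intermediaries, the response of one changes the supply available to the others. We control this effect by setting prices that keep the distribution of orders fixed.

A *template* gives each bidder a finite set of labels with a full-support distribution. It also maps each label profile to a random feasible allocation. Labels are drawn independently.

For a non-root node $u$, let $\mu_u$ be the law of the label profile $s_u$ of its subtree. We associate with $s_u$ an option whose lottery is the law, given $s_u$, of the total bundle that the template allocates to that subtree. For these options, define
$$g_u(q)=G_u(q\mu_u),\qquad r_u=\sup_{0<q<1}q\,g_u'(q),$$
where the supremum is over points of differentiability.

**Lemma 5.1.** *The following hold for every template and every $q\in(0,1)$.*

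1. *$r_u\ge\big(g_u(1)-g_u(q)\big)/\ln(1/q)$.*
2. *For an intermediary $u$, we have $g_u(1)\ge\sum_{u'}r_{u'}$, where the sum is over its children. Likewise, $\mathsf{SelRev}\ge\sum_{u'}r_{u'}$, where the sum is over the seller's children.*
3. *If $N$ is a set of intermediaries with disjoint subtrees, then $\sum_{u\in N}g_u(q)\le\mathsf{Thin}(q)$.*

*Proof.* (1) The function $g_u$ is concave and nondecreasing, so it is absolutely continuous on $[q,1]$. Integrate $g_u'(x)\le r_u/x$.

(2) For each child $u'$, choose a point of differentiability $q_{u'}\in(0,1)$. Let $P$ be a supergradient of $G_{u'}$ at the interior point $q_{u'}\mu_{u'}$. By monotonicity, $P\ge0$. At prices $P$, the distribution $q_{u'}\mu_{u'}$ is a best response, and it pays $q_{u'}P\cdot\mu_{u'}=q_{u'}g_{u'}'(q_{u'})$.

It remains to deliver the promised lotteries. Whenever a child $u'$ sends $\bot$, node $u$ substitutes a fresh sample from $\mu_{u'}$. The resulting profile $s_u$ has law exactly $\mu_u$, and $u$ sends it to its parent. On receiving a bundle, $u$ splits it according to the template's conditional law given $s_u$ and that bundle. It discards the shares of children who sent $\bot$. The labels outside any one child's subtree are independent and correctly distributed, so each child receives its promised lottery. The seller does the same, except that she runs the template herself.

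(3) Apply Lemma 2.3 to each $u\in N$ with order distribution $q\mu_u$. The template is feasible and the subtrees are disjoint, so the resulting offers are jointly $q$-thin. ∎

**Lemma 5.2.** *For every $\varepsilon>0$, some template satisfies $\sum_{i\in[n]}r_i\ge(1-\varepsilon)\mathsf{OptRev}$, and some template satisfies $\sum_{i\in[n]}g_i(1)\ge\mathsf{Wel}-\varepsilon$.*

### 5.2 Revenue Guarantees

**Theorem 5.3.** *Under Assumption 2.1, every tree of depth at most $d$, where $d\ge1$, satisfies*
$$\mathsf{SelRev}\ \ge\ \frac{(\alpha/C)^d}{\big(d\ln(ed/\alpha)\big)^{d-1}}\cdot\mathsf{OptRev}.$$
*For $d=1$ and any number of intermediaries, $\mathsf{SelRev}\ge(1-o(1))\,\alpha\cdot\mathsf{OptRev}$ as $\alpha\to0$.*

*Proof.* Use the first template of Lemma 5.2. The height of a node is its largest distance to a leaf below it. Let $A_0$ be the set of bidders. Obtain $A_k$ from $A_{k-1}$ by replacing the children of each intermediary of height $k$ with that intermediary. Let $S_k=\sum_{u\in A_k}r_u$. Since $A_d$ consists of the seller's children, $\mathsf{SelRev}\ge S_d$.

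Intermediaries of equal height have disjoint subtrees. For $q\le1/e$, the three parts of Lemma 5.1 therefore give
$$S_k\ \ge\ \frac{S_{k-1}-\mathsf{Thin}(q)}{\ln(1/q)}.\tag{1}$$

Define
$$\sigma_0=\tfrac12,\qquad \ell_k=\ln(2C_0/\sigma_k),\qquad \sigma_k=\frac{\alpha\,\sigma_{k-1}}{16\,\ell_{k-1}}.$$
For $q=e^{-8\ell_{k-1}/\alpha}$, Theorem 3.2 gives $\mathsf{Thin}(q)\le\sigma_{k-1}\mathsf{OptRev}/2$. By (1) and induction, $S_k\ge\sigma_k\mathsf{OptRev}$.

The sequence $\ell_k=\ell_{k-1}+\ln(16/\alpha)+\ln\ell_{k-1}$ is increasing. Hence
$$\ell_d\le\ell_0+d\ln(16/\alpha)+d\ln\ell_d\le\ell_0+d\ln(32d/\alpha)+\ell_d/2,$$
so $\ell_d=O(d\ln(ed/\alpha))$. Since $\ell_0=O(1)$ and $\sigma_d=\frac12(\alpha/16)^d/(\ell_0\cdots\ell_{d-1})$, the first claim follows.

For the second claim, apply (1) with $k=1$ and $q=e^{-\theta/\alpha}$, and use part 2 of Theorem 3.2. Let $\alpha\to0$, and then let $\varepsilon$ and $\theta$ tend to $0$, in that order. ∎

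A *chain* is a tree in which all bidders are children of the same intermediary. Chains admit a better dependence on the depth.

**Theorem 5.4.** *Under Assumption 2.1, a chain of $d$ intermediaries satisfies*
$$\mathsf{SelRev}\ge\left(\frac{\alpha}{C\ln(e/\alpha)}\right)^d\mathsf{OptRev}.$$

### 5.3 Impossibility Results

**Theorem 5.5.** *For all $0<\alpha\le1$ and integers $1\le k\le d$,*
$$\mathsf{Share}_d(\alpha)\le c(\alpha)^d\qquad\text{and}\qquad\mathsf{Share}_d(\alpha)\le3\alpha^d\left(\frac{64\ln(8d)}{k\ln(e/\alpha)}\right)^{d-k}.$$
*Both bounds hold already for one item with as many copies as bidders.*

The construction has two stages. First, a chain of $k$ intermediaries turns a bidder into a customer who is worth serving only on a very rare event. Second, an intermediary pools many such customers at $J$ different value scales, with comparable revenue at each scale. Two customers are seldom active together, so quantity pricing cannot separate the scales. The parent can therefore extract little more than the revenue of the top scale.

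The pool now behaves like a single rare customer, but its no-intermediary revenue is $\Omega(J)$ times larger. We repeat the second stage $d-k$ times.

**Corollary 5.6.** *For fixed $d$, $\mathsf{Share}_d(\alpha)=\Theta_d\big(\alpha^d/\ln^{d-1}(e/\alpha)\big)$. For fixed $\alpha$ and $d\to\infty$, $\mathsf{Share}_d(\alpha)=d^{-(1+o(1))d}$. Finally, $\mathsf{Share}_1(\alpha)=(1-o(1))\alpha$ as $\alpha\to0$.*

*Proof.* The lower bounds are Theorem 5.3. For the upper bounds, use Theorem 5.5 with $k=1$, with $k=\lceil d/\ln d\rceil$, and with $d=1$, respectively. ∎

## References

[ABGP22] G. Aggarwal, K. Bhawalkar, G. Guruganesh, A. Perlroth. Maximizing revenue in the presence of intermediaries. ITCS 2022. arXiv:2111.10472.

[BBM08] M.-F. Balcan, A. Blum, Y. Mansour. Item pricing for revenue maximization. EC 2008.

[BCG21] S. Balseiro, O. Candogan, H. Gurkan. Multistage intermediation in display advertising. *Manufacturing & Service Operations Management*, 2021.

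[BFL+25] T. Bai, Y. Feng, Y. Liu, M. Ma, M. Xiao. Contracting with a mechanism designer. arXiv:2507.12054.

[BH11] X. Bei, Z. Huang. Bayesian incentive compatibility via fractional assignments. SODA 2011.

[BHK08] P. Briest, M. Hoefer, P. Krysta. Stackelberg network pricing games. arXiv:0802.2841.

[BILW14] M. Babaioff, N. Immorlica, B. Lucier, S. M. Weinberg. A simple and approximately optimal mechanism for an additive buyer. FOCS 2014.

[CC23] J. Correa, A. Cristi. A constant factor prophet inequality for online combinatorial auctions. STOC 2023.

[CHMS10] S. Chawla, J. Hartline, D. Malec, B. Sivan. Multi-parameter mechanism design and sequential posted pricing. STOC 2010.

[CR14] R. Cole, T. Roughgarden. The sample complexity of revenue maximization. STOC 2014.

[CZ17] Y. Cai, M. Zhao. Simple mechanisms for subadditive buyers via duality. STOC 2017.

[DDT14] C. Daskalakis, A. Deckelbaum, C. Tzamos. The complexity of optimal mechanism design. SODA 2014.

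[FF26] U. Feige, A. Fine. Constant-MMS allocations with subadditive valuations. arXiv:2612.31277.

[FFGL13] M. Feldman, H. Fu, N. Gravin, B. Lucier. Simultaneous auctions are (almost) efficient. STOC 2013.

[FMM+10] J. Feldman, V. Mirrokni, S. Muthukrishnan, M. Pai. Auctions with intermediaries. EC 2010.

[Hin19] T. Hinnosaar. Price setting on a network. arXiv:1904.06757.

[HKM11] J. Hartline, R. Kleinberg, A. Malekian. Bayesian incentive compatibility via matchings. SODA 2011.

[HR15] S. Hart, P. Reny. Maximal revenue with multiple goods: nonmonotonicity and other observations. *Theoretical Economics*, 2015.

[JLQ+19] Y. Jin, P. Lu, Q. Qi, Z. G. Tang, T. Xiao. Tight approximation ratio of anonymous pricing. STOC 2019.

[LRT+26] J. Liu, A. Rubinstein, E. N. Tas, S. M. Weinberg, Q. Zhang. Single-item auctions with a monopolist intermediary. arXiv:2605.21934.

[LY13] X. Li, A. C.-C. Yao. On revenue maximization for selling multiple independently distributed items. *PNAS*, 2013.

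[Mye81] R. Myerson. Optimal auction design. *Mathematics of Operations Research*, 1981.

[RW15] A. Rubinstein, S. M. Weinberg. Simple mechanisms for a subadditive buyer and applications to revenue monotonicity. EC 2015.

[Spe50] J. Spengler. Vertical integration and antitrust policy. *Journal of Political Economy*, 1950.

## A Preliminaries for Revenue Maximization

**Strong regularity.** Consider a nonnegative value $V$ that has a density on an interval, apart from a possible atom at the top point $H$. Its virtual value is $\phi(v)=v-(1-F(v))/f(v)$, with $\phi(H)=H$. The value is *$\alpha$-strongly regular* if $\phi(v)-\alpha v$ is nondecreasing. For $\alpha>0$, such a value has finite mean. We will use the inequalities $\alpha/e\le c(\alpha)\le\alpha$.

**Quantiles.** For a nonnegative random variable $V$, let $V(z)$ denote its nonincreasing quantile function on $(0,1]$. Define
$$R(z)=zV(z),\qquad \bar R(y)=\sup_{z\le y}R(z),\qquad W(y)=\int_0^yV(z)\,dz.$$
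For a regular value, $R$ is concave and $R'(z)=\phi(V(z))$ almost everywhere. After adding independent tie-breaking coins to the types, we may write $V_{ij}=V_{ij}(z_{ij})$ with independent uniform $z_{ij}$.

**Lemma A.1.** *Let $V$ be $\alpha$-strongly regular. Let $y,\lambda\in(0,1]$, and let $0<\beta\le\alpha$ with $\beta<1$. Then*
$$W(y)\le\frac5\alpha\bar R(y),\qquad\bar R(\lambda y)\le\frac{(e\lambda/\alpha)^\beta}{1-\beta}\,\bar R(y).$$

*Proof.* Let $z^*$ be the largest maximizer of $R$, and let $r=V(z^*)$. For $v<r$ we have $\phi(v)\le-\alpha(r-v)$, so the hazard rate is at most $1/(\alpha r+(1-\alpha)v)$. Integrating over $[0,r]$ gives the known bound $z^*\ge c(\alpha)\ge\alpha/e$ [CR14]. For $z<z^*$, strong regularity gives
$$R'(z)\ge\alpha(V(z)-r)\ge\beta(V(z)-r).\tag{2}$$

For $y\le z^*$, integrating (2) gives $W(y)\le R(y)/\alpha+ry\le2R(y)/\alpha$. Quantiles above $z^*$ add at most $r\le eR(z^*)/\alpha$. This proves the first bound.

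By (2), $(z^{-\beta}R(z))'\ge-\beta rz^{-\beta}$. For $z\le y'\le z^*$, integrate from $z$ to $y'$ and use $ry'\le R(y')$. This gives $R(z)\le(z/y')^\beta R(y')/(1-\beta)$. Now take $z=\min\{\lambda y,z^*\}$ and $y'=\min\{y,z^*\}$, and note that $z/y'\le\lambda/z^*\le e\lambda/\alpha$. ∎

**A matching relaxation.** For $0<\eta<1$, let $\mathcal P_\eta$ be the set of nonnegative matrices $y$ with $\sum_jy_{ij}\le\eta$ for all $i$ and $\sum_iy_{ij}\le\eta b_j$ for all $j$. Define
$$U(\eta)=\max_{y\in\mathcal P_\eta}\sum_{i,j}\bar R_{ij}(y_{ij}).$$

**Lemma A.2.** *We have $U(\eta)\le\mathsf{OptRev}/(1-\eta)^2$. Moreover, for $\eta\le\eta'<1$ and $\beta$ as in Lemma A.1,*
$$U(\eta)\le\frac{\big(e\eta/(\alpha\eta')\big)^\beta}{(1-\beta)(1-\eta')^2}\,\mathsf{OptRev}.$$

*Proof.* We use sequential posted prices, as in [CHMS10]. Take an optimal $y$, and decrease its entries so that $\bar R_{ij}(y_{ij})=R_{ij}(y_{ij})$. Visit the bidders in order, and allow each to buy one item. Show item $j$ to bidder $i$ at price $V_{ij}(y_{ij})$ according to an independent coin. Call $(i,j)$ *live* if the item is shown and $V_{ij}$ is at least its price. Choose the coin so that this has probability $y_{ij}$.

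A live pair trades if no other pair in its row is live and fewer than $b_j$ other pairs in its column are live. These two events are independent of each other and of the pair. By Markov's inequality, each has probability at least $1-\eta$. This proves the first bound.

For the second, scale a point of $\mathcal P_\eta$ by $\eta'/\eta$ and apply Lemma A.1. ∎

## B Missing Proofs in Section 3

This appendix uses Lemmas 5.1 and 5.2. Their proofs do not depend on Theorem 3.2.

**Lemma B.1.** *There are item prices $\pi\ge0$ such that, with $\pi(S)=\sum_{j\in S}\pi_j$,*
$$\tfrac12\sum_jb_j\pi_j+\sum_i\mathbf E\max_S\big(v_i(S)-\pi(S)\big)\le2\,\mathsf{Wel}.$$

*Proof.* For $y\in\mathbb R_{\ge0}^m$, let $\Psi(y)$ be the supremum of $\sum_i\mathbf Ev_i(X_i)$ subject to $\sum_i\Pr[j\in X_i]\le y_j$ for all $j$. This function is finite, concave and nondecreasing. Let $\pi$ be a supergradient at $b/2$. Apply the supergradient inequality at the expected demand under $\pi$. It shows that the left side of the lemma is at most $\Psi(b/2)$. It remains to prove that $\Psi(b/2)\le2\mathsf{Wel}$.

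Take sets that are feasible for $b/2$, with the pairs $(t_i,X_i)$ independent. Bidder $i$ claims a uniformly random copy of each item in $X_i$. Let $Y_i$ be her set of claimed copies. Each copy receives at most $1/2$ claims in expectation.

Consider the following map on laws of nonnegative integer vectors indexed by copies. Draw independent samples $h^{(i)}$ from the given law, and return the law of the coordinatewise maximum of the bids $\mathbf 1_{Y_i}\cdot(1+h^{(i)})$. The map is stochastically monotone, and it preserves the property that every coordinate has mean at most $1$. Its iterates from zero therefore converge in total variation to a fixed law.

Use these bids with the fixed law, and give each copy to a highest positive bidder. Fix $i$. Let $h'$ be the maximum of the other bids and an independent redraw of the bid of $i$. Then $h'$ and $h^{(i)}$ are i.i.d. and independent of $(t_i,Y_i)$. Bidder $i$ wins every copy in $Y_i$ on which $h^{(i)}\ge h'$. This set and the set with the inequality reversed cover $Y_i$, and they have the same law given $(t_i,Y_i)$. By subadditivity, she obtains expected value at least $\mathbf Ev_i(X_i)/2$. ∎

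**Core and tail.** Fix $\eta\in(0,1)$, and let $y$ maximize the concave function $\sum_{i,j}W_{ij}(y_{ij})$ over $\mathcal P_\eta$. Let $\tau_i,\gamma_j\ge0$ be Lagrange multipliers for the row and column constraints. Then $V_{ij}(z)\le\tau_i+\gamma_j$ for $z>y_{ij}$, and $V_{ij}(y_{ij})\ge\tau_i+\gamma_j$ if $y_{ij}>0$. By complementary slackness,
$$\eta\Big(\sum_i\tau_i+\sum_jb_j\gamma_j\Big)=\sum_{i,j}y_{ij}(\tau_i+\gamma_j)\le U(\eta).\tag{3}$$
The *tail* of bidder $i$ is $T_i=\{j:z_{ij}\le y_{ij}\}$. By Lemma A.1,
$$\mathbf E\sum_i\sum_{j\in T_i}V_{ij}\le5U(\eta)/\alpha.\tag{4}$$
Write $\tilde q=q\,(3+\log_2(1/q))$.

**Lemma B.2.** *If $X_1,\dots,X_n$ are $q$-thin, then*
$$\sum_i\mathbf Ev_i(X_i\setminus T_i)\ \le\ \mathsf{Core}:=2\tilde q\,\big(2\mathsf{Wel}+U(\eta)/\eta\big).$$

*Proof.* Take $\pi$ from Lemma B.1. For $A\subseteq[m]$, let
$$\Phi_i(A)=\max\{v_i(S)-\pi(S):\ S\subseteq A,\ V_{ij}\le2\tau_i\text{ for all }j\in S\},$$
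and write $\Phi_i=\Phi_i([m])$. Every $j\notin T_i$ satisfies $V_{ij}\le2\gamma_j$ or $V_{ij}\le2\tau_i$. Hence
$$v_i(X_i\setminus T_i)\le\sum_{j\in X_i}(2\gamma_j+\pi_j)+\Phi_i\,\mathbf 1[X_i\ne\emptyset].$$

The function $\Phi_i(\cdot)$ is monotone and subadditive, and is at most $2\tau_i$ on singletons. The Hoffmann-Jørgensen stopping argument gives, for $a,a'\ge0$,
$$\Pr[\Phi_i>a+2\tau_i+a']\le\Pr[\Phi_i>a]\cdot\Pr[\Phi_i>a'].$$
Indeed, condition on the first $k$ with $\Phi_i([k])>a$. The event on the left then requires $\Phi_i([m]\setminus[k])>a'$, and this variable is independent of the first $k$ coordinates.

Take $a=2\mathbf E\Phi_i$. Markov's inequality and induction give $\Pr[\Phi_i>k(a+2\tau_i)]\le2^{-k}$ for all $k\ge0$. Therefore
$$\mathbf E\big[\Phi_i\mathbf 1[X_i\ne\emptyset]\big]\le(a+2\tau_i)\sum_{k\ge0}\min\{q,2^{-k}\}\le2\tilde q\,(\mathbf E\Phi_i+\tau_i).$$
Summing over bidders, we obtain the upper bound
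$$q\sum_jb_j(2\gamma_j+\pi_j)+2\tilde q\sum_i(\mathbf E\Phi_i+\tau_i).$$
Lemma B.1 and (3) complete the proof. ∎

**Lemma B.3.** $\mathsf{Wel}\le40\,\mathsf{OptRev}/\alpha$.

*Proof.* Use the second template of Lemma 5.2 in the tree with no intermediaries. By Lemma 5.1 and the revelation principle,
$$\ln(1/q)\,\mathsf{OptRev}\ge\mathsf{Wel}-\varepsilon-\sum_ig_i(q).$$
The choice rules that define the values $g_i(q)$ give $q$-thin sets. Take $q=2^{-7}$ and $\eta=1/2$, so that $\tilde q=5/64$ and $U(\eta)\le4\mathsf{OptRev}$. By (4) and Lemma B.2,
$$\sum_ig_i(q)\le\tfrac5{16}\mathsf{Wel}+\big(\tfrac54+\tfrac{20}\alpha\big)\mathsf{OptRev}.$$
Rearrange, and let $\varepsilon\to0$. ∎

The next lemma uses incentive constraints to remove the factor $1/\alpha$ from the main tail term.

**Lemma B.4.** *For all $q,\eta,s\in(0,1)$,*
$$\mathsf{Thin}(q)\le\frac{\ln(1/s)\,U(\eta)+\mathsf{Core}}{1-s}+\frac{5\eta\,U(\eta)}\alpha.$$

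*Proof.* Consider $q$-thin offers. Fix a bidder and drop her index.

When $|T|\ne1$, individual rationality bounds her payment by the expectation of $v(X\setminus T)+\sum_{j\in T}V_j$. By independence,
$$\mathbf E\Big[\mathbf 1[|T|\ge2]\sum_{j\in T}V_j\Big]\le\eta\,\mathbf E\sum_{j\in T}V_j.\tag{5}$$

Now consider the event $T=\{j\}$. Fix the other coordinates of her type, all outside the tail. Given $z_j=z\le y_j$, let $x(z)$ be the probability that $j\in X$. Let $p(z)$, $\psi(z)$ and $\omega(z)$ be the conditional expectations of her payment, her utility and $v(X\setminus\{j\})$. Subadditivity gives
$$\psi(z)\le V_j(z)x(z)+\omega(z)-p(z).$$
A type with quantile $sz$ may report a random type with quantile $z$. By monotonicity of $v$, this gives $\psi(sz)\ge V_j(sz)x(z)-p(z)$. Since $\psi\ge0$, we also have $\int_0^{y_j}\psi(z)\,dz\ge s\int_0^{y_j}\psi(sz)\,dz$. Combining the three inequalities,
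$$(1-s)\int_0^{y_j}p\ \le\ \int_0^{y_j}\frac{R_j(z)-R_j(sz)}z\,x(z)\,dz+\int_0^{y_j}\omega.$$

By concavity, $\max\{R_j(z)-R_j(sz),0\}\le\bar R_j(z)-\bar R_j(sz)$. The first integral on the right is therefore at most
$$\int_{sy_j}^{y_j}\bar R_j(z)\,\frac{dz}z\le\bar R_j(y_j)\ln(1/s).$$
Integrate over the other coordinates, and sum over items and bidders. The terms $v(X\setminus T)$ arise on disjoint events, so Lemma B.2 bounds their total. Inequalities (4) and (5) bound the rest. ∎

*Proof of Theorem 3.2.* For part 1, take $s=1/2$ and $\eta=\sqrt q/2$. Apply Lemma A.2 with $\eta'=1/2$ and $\beta=\alpha/2$. Since $(e/\alpha)^{\alpha/2}\le\sqrt e$, it gives $U(\eta)\le14q^{\alpha/4}\mathsf{OptRev}$. As $\tilde q=O(q^{3/4})$, Lemmas B.3 and B.4 yield
$$\mathsf{Thin}(q)=O\big(q^{\alpha/4}+q^{1/4}/\alpha\big)\,\mathsf{OptRev}.$$
For $q\le e^{-1/\alpha}$ we have $q^{1/8}/\alpha\le8/e$, which proves part 1.

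For part 2, take $q=e^{-\theta/\alpha}$, $s=1-\alpha$ and $\eta=q/\alpha^3$. For small $\alpha$ we have $\eta\le\alpha$. Lemma A.2 with $\eta'=\beta=\alpha$ gives
$$U(\eta)\le\frac{(e/\alpha^5)^\alpha}{(1-\alpha)^3}\,e^{-\theta}\,\mathsf{OptRev}=(e^{-\theta}+o(1))\,\mathsf{OptRev}.$$
Moreover, $\ln(1/s)/(1-s)\to1$ and $\eta/\alpha\to0$. Finally, $\tilde q=O_\theta(q/\alpha)$, so
$$\frac{\mathsf{Core}}{1-s}=O_\theta\big(q/\alpha^3+\alpha\big)\,\mathsf{OptRev}=o(1)\,\mathsf{OptRev}.$$
Lemma B.4 completes the proof. ∎

## C Missing Proofs in Section 5

*Proof of Lemma 5.2.* Fix an allocation rule and $\delta>0$. Partition each bidder's types into finitely many cells, so that interim lotteries within a cell are at total variation distance at most $\delta$. The labels are the cells of positive probability, with the distribution induced by the prior. The template draws types conditionally on the labels and applies the rule. The lottery of a label is thus the average interim lottery of its cell.

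A bidder who chooses her own cell loses at most $\delta\,\mathbf Ev_i([m])$ in expected value. Applying this to a welfare-maximizing rule proves the second claim.

For the first claim, use the rule of a nearly optimal BIC, IR mechanism. Let $\psi_i(t_i)\ge0$ be the interim utility of bidder $i$, and let $\mathsf{Rev}_i$ be her expected payment. By BIC, her value for any label is at most $\psi_i(t_i)$ plus the average payment in that cell. Hence
$$g_i(q)\le\mathbf E\psi_i+q\,\mathsf{Rev}_i,\qquad g_i(1)\ge\mathbf E\psi_i+\mathsf{Rev}_i-\delta\,\mathbf Ev_i([m]).$$
By Lemma 5.1, $r_i\ge\big((1-q)\mathsf{Rev}_i-\delta\,\mathbf Ev_i([m])\big)/\ln(1/q)$. Choose $q$ close to $1$, and then choose $\delta$ small. ∎

*Proof of Theorem 5.4.* Number the intermediaries from the bottom. Let $f_k(x)$ be the value of $G$ for intermediary $k$ when it orders the whole supply with probability $e^{-x}$. Let $f_{d+1}\equiv\mathsf{SelRev}$. With the whole supply, the first intermediary can act as a direct seller. By Lemmas 5.1 and 5.2, $f_1(0)\ge\mathsf{OptRev}$.

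At a point of differentiability, the parent of intermediary $k$ can post the price $-e^xf_k'(x)$ and forward the resulting orders. By concavity, ordering with probability $e^{-x}$ is then a best response. Thus $f_{k+1}\ge-f_k'$ almost everywhere, and $f_k(x)\le f_k(\Lambda)+\int_x^\Lambda f_{k+1}$ for $x\le\Lambda$. By Lemma 2.3, $f_k(\Lambda)\le\mathsf{Thin}(e^{-\Lambda})$ for $k\le d$. Iterating,
$$\mathsf{OptRev}\le\mathsf{Thin}(e^{-\Lambda})\sum_{k=0}^{d-1}\frac{\Lambda^k}{k!}+\mathsf{SelRev}\cdot\frac{\Lambda^d}{d!}.$$
The sum is at most $(16/\alpha)^de^{\alpha\Lambda/16}$. Take $\Lambda=\frac{16}\alpha\big(\ln(2C_0)+d\ln(16/\alpha)\big)$. By Theorem 3.2, the first term is at most $\mathsf{OptRev}/2$. Hence $\mathsf{SelRev}\ge\frac12\big(d/(e\Lambda)\big)^d\,\mathsf{OptRev}$. ∎

### C.1 Notation for Theorem 5.5

From now on there is one item, with as many copies as bidders. A node is *served* if it receives at least one copy. For an order distribution $\mu$, let $a_\mu:(0,1]\to[0,1]$ be the nonincreasing quantile function of the service probability of the chosen message. For a random variable $Z\ge0$, write
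$$\langle Z,a\rangle=\int_0^1Z(z)a(z)\,dz,\qquad W_Z(y)=\int_0^yZ(z)\,dz.$$

Suppose that $Z$ is determined before $u$ receives its bundle, using only messages and coins in the subtree of $u$. Given the message of $u$, service is independent of $Z$. The rearrangement inequality therefore gives
$$\mathbf E\big[Z\cdot\mathbf 1[u\text{ is served}]\big]\le\langle Z,a_\mu\rangle.\tag{6}$$
Equality holds if $u$ matches larger values of $Z$ with larger service probabilities.

We will fix a small probability $w$ below. The following definition formalizes the rare customers of Section 5.3.

**Definition C.1.** An intermediary is an *$(H,\zeta,\xi)$-spike* if all values below it are at most $H$ and the following hold.

1. For every $a\in[0,1]$, ordering with probability $w$ is a best response to the single option "one copy with probability $a$, at expected price $aH$".
2. For every menu and every best response $\mu$, its expected payment is at most
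$$(1+\zeta)H\int_0^wa_\mu+\xi Hw.$$

Scaling all values in a spike scales $H$ and leaves $w$, $\zeta$ and $\xi$ unchanged.

### C.2 A Chain Produces a Spike

We use Myerson's theorem with ironing [Mye81] in the following form. For a bounded value $Z\ge0$, let $\widehat Z(z)$ be the derivative of the least nondecreasing concave majorant of $zZ(z)$.

- An offer that serves quantile $z$ with probability $a(z)$ earns at most $\langle\widehat Z,a\rangle$.
- Suitable payments attain this bound when $a$ is a nondecreasing function of $\widehat Z$ that vanishes where $\widehat Z=0$.
- For $p\ge0$, we have $\mathbf E(\widehat Z-p)^+=\max_r(r-p)\Pr[Z\ge r]$.

Say that a node *acts as $Z$* if $G(\mu)=\langle Z,a_\mu\rangle$ for all menus. A bidder with value $Z$ acts as $Z$. Any node that acts as $Z$ has the same best responses as this bidder, so it pays at most $\langle\widehat Z,a_\mu\rangle$.

An intermediary whose only child acts as $Z$ itself acts as $\widehat Z$. The upper bound follows from (6). For the lower bound, the intermediary matches its messages monotonically with $\widehat Z$, breaks ties at random, and discards the bundle when $\widehat Z=0$. Since $a_\mu$ is a step function, this requires only finitely many messages.

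**Lemma C.2.** *Let $c=c(\alpha)$ and $k\ge1$. There are $H$, $w$ and an $\alpha$-strongly regular bidder with monopoly revenue $Hw/c^k$, such that the top of a chain of $k$ intermediaries above her is an $(H,0,0)$-spike. Moreover, $\ln(1/w)\ge k\ln(e/\alpha)/(2\alpha)$.*

*Proof.* Let $h(p)=1+(1-\alpha)p$ and $D(p)=h(p)^{-1/(1-\alpha)}$, with $D(p)=e^{-p}$ when $\alpha=1$. This survival function has virtual value $p-h(p)=\alpha p-1$. For $p\ge0$, the function $r\mapsto(r-p)D(r)$ increases up to $r^*(p)=(1+p)/\alpha$ and decreases afterwards. Direct substitution gives
$$D(r^*(p))=cD(p),\qquad r^*(p)-p=h(p)/\alpha.$$

Choose $H\ge1/\alpha$ with $HD(H)=c^{k+1}/\alpha$. Truncate the value at $H$, and let $w=D(H)$. The monopoly revenue is $c/\alpha=Hw/c^k$. Since $H\ge h(H)=w^{\alpha-1}$, we have $w^\alpha\le Hw\le c^k$. The bound on $w$ follows from $\ln(1/c)\ge\max\{1,\ln(1/\alpha)\}$.

Let $Z_0$ be the truncated value, and let $Z_{\ell+1}=\widehat{Z_\ell}$. The $\ell$-th intermediary from the bottom acts as $Z_\ell$. We claim that there is a threshold $\theta_\ell\in[0,H]$ such that
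$$\Pr[Z_\ell\ge p]=\begin{cases}c^\ell D(p),&0<p\le\theta_\ell,\\ w,&\theta_\ell<p\le H,\end{cases}$$
and such that, if $\ell\ge1$ and $\theta_\ell>0$,
$$c^\ell D(\theta_\ell)\,h(\theta_\ell)/\alpha\le w(H-\theta_\ell).\tag{7}$$

The claim holds for $\ell=0$ with $\theta_0=H$. If $\theta_\ell=0$, then $Z_{\ell+1}=Z_\ell$. Otherwise, write $\theta=\theta_\ell$. For $0\le p\le H$,
$$\mathbf E(Z_{\ell+1}-p)^+=\max\{w(H-p),\,B(p)\},\qquad B(p)=\max_{0\le r\le\theta}(r-p)\,c^\ell D(r).$$

If $p\ge\alpha\theta-1$, the maximum in $B(p)$ is at $r=\theta$, and $B(p)\le w(H-p)$. This is an equality for $\ell=0$, and it is trivial for $p\ge\theta$. In the remaining case it follows from (7), because $\theta-p\le h(\theta)$.

If $p\le\alpha\theta-1$, then $B(p)=c^{\ell+1}D(p)h(p)/\alpha$. Its slope is $-c^{\ell+1}D(p)=-\Pr[Z_\ell\ge r^*(p)]\le-w$.

So $B(p)$ exceeds $w(H-p)$ exactly on a possibly empty interval $[0,\theta_{\ell+1})$. Taking left derivatives gives the claimed law of $Z_{\ell+1}$. If $\theta_{\ell+1}>0$, then (7) holds there with equality. This proves the claim.

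Since $p\,c^kD(p)\le c^{k+1}/\alpha=Hw$, the top price $H$ is optimal for $Z_k$. Thus $\widehat{Z_k}$ equals $H$ on $(0,w]$ and $0$ elsewhere, which gives the second spike condition. The first holds because $Z_k\le H$, with equality with probability $w$. ∎

### C.3 Pooling Preserves Spikes

Fix $d$, and take $w$ from Lemma C.2. Set
$$\rho=8d,\qquad J=\left\lfloor\frac{\ln(1/w)}{4\ln\rho}\right\rfloor,\qquad L=1+\frac J8,\qquad\lambda=\sqrt w,\qquad\delta=(d+1)\rho^{-J-1}.$$
Note that $\lambda\le\rho^{-2J}$.

To *pool* a spike, create a new intermediary $u$ whose children are independent copies of it. One copy is unscaled. For each $j=J+1,\dots,2J$, there are $\rho^j/8$ copies scaled by $\rho^{-j}$. The scale factors sum to $L$, and there are at most $\rho^{2J}$ children.

**Lemma C.3.** *Suppose that $J\ge2$ and $L(\zeta+\lambda)\le1/4$. Pooling an $(H,\zeta,\xi)$-spike gives an $(H,\zeta',\xi')$-spike, where*
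$$\zeta'=\frac{\zeta+2\delta\rho}{1-1/\rho},\qquad\xi'=2L\xi+4L\lambda^d.$$

*Proof.* Normalize $H=1$, and let $s=1/\rho$. For a child $u'$ with scale $H_{u'}$, let $A_{u'}$ equal $H_{u'}$ with probability $w$ and $0$ otherwise, independently across children. Call the child *active* if $A_{u'}>0$. The expected number of active children is at most $w\rho^{2J}\le\lambda$. Let $Z=\sum_{u'}A_{u'}$ and $Y=\max_{u'}A_{u'}$.

*Step 1: bounds on $G_u$.* We show that every order distribution $\mu$ satisfies
$$\langle Y,a_\mu\rangle\ \le\ G_u(\mu)\ \le\ (1+\zeta)\langle Z,a_\mu\rangle+\xi wL.\tag{8}$$

For the lower bound, give each child one non-null message. Node $u$ matches its own message monotonically with the largest scale among the children who order. If $u$ is served, it sells one copy to such a child $u'$ at price $H_{u'}$. By the first spike condition, ordering with probability $w$ is a best response for every child. The receipts are $\langle Y,a_\mu\rangle$.

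For the upper bound, fix a pure plan. Rank each child's message by its service probability, breaking ties with independent coins. Declare the child active if its rank is in the top $w$ fraction. By the second spike condition, child $u'$ pays at most
$$(1+\zeta)\,\mathbf E\big[A_{u'}\mathbf 1[u'\text{ is served}]\big]+\xi H_{u'}w.$$
A child is served only if $u$ is, and $Z$ has the same law in every pure plan. Sum over children, average over the mixture, and apply (6). This proves (8).

The first spike condition for $u$ follows. For the single option in that condition, Lemma 2.3 bounds the receipts at order probability $y$ by $ay$, so profit is never positive. By (8), zero profit is attained at $y=w$.

*Step 2: reduction to one variable.* Let $\mu$ be a best response to any menu, with expected payment $\mathsf{Pay}$. Comparing $\mu$ with $s\mu$ gives $(1-s)\mathsf{Pay}\le G_u(\mu)-G_u(s\mu)$. Write $a_\mu=\int\mathbf 1_{(0,y]}\,d\nu(y)$ for a measure $\nu$ of mass at most $1$. Then $a_{s\mu}=\int\mathbf 1_{(0,sy]}\,d\nu(y)$. By (8),
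$$(1-s)\,\mathsf{Pay}\le\int\Delta(y)\,d\nu(y)+\xi wL,\qquad\Delta(y)=(1+\zeta)W_Z(y)-W_Y(sy).$$
Since $\int\min\{y,w\}\,d\nu(y)=\int_0^wa_\mu$, it suffices to prove that
$$\Delta(y)\le(1-s+\zeta+2\delta\rho)\min\{y,w\}+2Lw\lambda^d.\tag{9}$$

*Step 3: the case $y\le\rho w$.* Let $Z'\le L$ be the contribution of the scaled children to $Z$. The event $Z'>\delta$ requires at least $d+2$ active children, so its probability is at most $\lambda^{d+2}=w\lambda^d$. Hence
$$W_Z(y)\le\min\{y,w\}+\delta y+Lw\lambda^d\le(1+\delta\rho)\min\{y,w\}+Lw\lambda^d.$$
Also, $W_Y(sy)=sy\ge s\min\{y,w\}$. Since $\zeta\le1$, inequality (9) follows.

*Step 4: the case $y>\rho w$.* We have $Z\ge Y$ and $\mathbf EZ=wL$. A child contributes to $Z-Y$ only if another child is active, so $\mathbf E(Z-Y)\le wL\lambda$. Thus
$$(1+\zeta)W_Z(y)-W_Y(y)\le(1+\zeta)\mathbf EZ-\mathbf EY\le wL(\zeta+\lambda)\le w/4.$$

It remains to bound $\int_{sy}^yY(z)\,dz$. On this range $z>w$, so $Y(z)$ is either $0$ or $\rho^{-j}$ for some $j>J$. In the latter case,
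$$z\le\Pr[Y\ge\rho^{-j}]\le w\Big(1+\sum_{i=J+1}^j\rho^i/8\Big)\le w\rho^j/4.$$
Let $j_1$ be the least integer with $w\rho^{j_1}/4>sy$. Larger values than $\rho^{-j_1}$ contribute nothing to the integral. The value $\rho^{-j_1}$ contributes at most $w/4$. All smaller values together contribute at most $y\rho^{-j_1-1}<w/4$. Therefore $\Delta(y)\le3w/4\le(1-s)w$, which gives (9). ∎

*Proof of Theorem 5.5.* Attach the chain of Lemma C.2 to the seller. She earns at most $Hw=c^k\mathsf{OptRev}$. Taking $k=d$ proves the first bound.

For the second bound, Lemma C.2 gives
$$L\ge\frac{J+1}8\ge L_0:=\frac{k\ln(e/\alpha)}{64\,\alpha\ln(8d)}.$$
Since $c\le\alpha$, it suffices to exhibit a share of at most $3c^kL_0^{-(d-k)}$. If $J\le1$, then $L_0<1$ and the chain alone suffices.

Suppose that $J\ge2$. Start from the chain and pool $d-k$ times. Since $(1-1/\rho)^{-d}\le8/7$, the recursion in Lemma C.3 keeps
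$$\zeta\le\tfrac{16}7\,d\,\delta\rho\le\rho^{2-J}/14.$$
Hence $L(\zeta+\lambda)\le(1+J/8)\big(8^{2-J}/14+8^{-2J}\big)\le1/4$, and the lemma applies at every step. Since $2L\lambda\le1/4$, the other recursion keeps $\xi\le4(2L\lambda)^d\le1$.

Attach the resulting spike to the seller. The tree has depth $d$, and every seller mechanism earns at most $(1+\zeta+\xi)Hw\le3Hw$. Without intermediaries, she could offer every bidder a copy at that bidder's monopoly price. Each pooling step multiplies this revenue by $L$, so $\mathsf{OptRev}\ge L^{d-k}Hw/c^k$. Her share is therefore at most $3c^kL_0^{-(d-k)}$. ∎
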